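# Pseudomonotone Ky Fan Inequalities Are Monotone up to Scaling on Three Points, but in General Not on Four

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the subgradient directions that a pseudomonotone Ky Fan inequality in $\mathbb R^n$ produces at finitely many points can be scaled into a monotone set. For three points they always can. Hence, for a solvable, continuous, pseudomonotone lower level and a continuous, strongly monotone upper level, all regularized solutions together with the bilevel solution form one arc or one point. For four points the answer is negative, already in the plane. For $n\ge3$, every $C^1$ mapping that satisfies the strict first-order condition for pseudomonotonicity acquires a four-point obstruction after a uniformly small change, made in an arbitrarily small ball, that preserves this condition. The obstruction is stable, and it excludes every monotone Ky Fan inequality with the same solutions on all segments. For three or more goods, it also disproves the conjecture of Kihlstrom, Mas-Colell and Sonnenschein that a demand function obeying the weak axiom comes from a convex, possibly nontransitive, preference.

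**Keywords** Ky Fan inequalities · Variational inequalities · Pseudomonotone · Regularization path · Weak axiom of revealed preference

**Mathematics Subject Classification (2020)** 47H05 · 90C33 · 65K15 · 91B42

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex. Let $f:C\times C\to\mathbb R$ vanish on the diagonal and be convex in its second variable. The *Ky Fan inequality* $KF(f,C)$ is the problem

$$\text{find } x\in C \text{ such that } f(x,y)\ge0\quad\forall y\in C,$$

and $\mathrm{Sol}(f,C)$ denotes its solution set. The choice $f(x,y)=\langle G(x),y-x\rangle$ gives the variational inequality $VI(G,C)$. Given $F:C\to\mathbb R^n$, the bilevel problem $VIKF(F,f,C)$ is $VI(F,\mathrm{Sol}(f,C))$.

For pseudomonotone $f$, Anh, Anh and Kuno [3] proposed to alternate a step along $-F$ with the step

$$w^k\in\partial_2^{\epsilon_k}f(x^k,x^k),\qquad y^k=\mathrm{Pr}_C\Big(x^k-\frac{\beta_k}{\max\{\lambda_k,\|w^k\|\}}\,w^k\Big),$$

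where $w^k$ is an approximate subgradient of $f(x^k,\cdot)$ at $x^k$ and $\mathrm{Pr}_C$ is the metric projection (see also [17]). Once $\|w^k\|\ge\lambda_k$, this step uses only the direction of $w^k$. Likewise, the solutions of $VI(G,C)$ depend only on the directions of $G$. Multiplying a monotone mapping by a positive function gives a pseudomonotone mapping, but not a new problem. This raises a basic question about the hypothesis of [3]:

*Can the directions produced by a pseudomonotone problem at finitely many points always be produced by a monotone one?*

If so, a method that reads only directions could not tell the two classes apart in finite time. There is evidence for this. It holds for gradients of pseudoconvex functions, by the theorem of Afriat [1]. If $G$ and $-G$ are both pseudomonotone on $\mathbb R^n$, then $G$ is a positive function times a monotone affine mapping [4]. John [8] showed that the scaling factors exist exactly when the data come from a skew-symmetric concave–convex function. Finite data sets that are pairwise pseudomonotone but admit no such factors are known (see [2]). They do not decide the question, because such data need not extend to a pseudomonotone mapping on a convex set.

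A weaker form of the question is older. Krauss [13] represented every maximal monotone operator by a skew-symmetric concave–convex bifunction. For pseudomonotone mappings one expects a skew-symmetric quasiconcave–quasiconvex bifunction. In demand theory, pseudomonotonicity is the weak axiom of revealed preference, and such bifunctions describe the nontransitive consumer of Shafer [18]. Kihlstrom, Mas-Colell and Sonnenschein [11] conjectured in 1976 that a demand function satisfying the weak axiom is generated by such a consumer. Representations with weaker convexity properties were found in [9, 12, 16]. To our knowledge, the conjecture has remained open for demand functions defined at all prices.

We answer both questions. Our assumptions on the bilevel problem are the following.

- $(A_1)$ $f(x,x)=0$, and $f(x,\cdot)$ is convex for every $x\in C$.
- $(A_2)$ $f$ is pseudomonotone on $C$.
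- $(A_3)$ $f$ is continuous on $C\times C$.
- $(A_4)$ $\mathrm{Sol}(f,C)\neq\emptyset$.
- $(A_5)$ $F$ is continuous and $\beta$-strongly monotone.

Under $(A_1)$ and $(A_2)$, subgradients at any three points can be scaled into a monotone set (Theorem 3.1). This determines the shape of the regularization path of $VIKF(F,f,C)$. Regularized problems can lose pseudomonotonicity [19], although their solutions are known to converge [7, 19]. We prove that under $(A_1)$–$(A_5)$ all these solutions, together with the bilevel solution, form a single arc or a point (Theorem 3.2). There are no branches, loops or isolated pieces, even when $F$ is not a gradient.

Our main result, Theorem 4.1, is that scaling breaks down at four points. It concerns *regular* mappings, which satisfy the strict first-order condition for pseudomonotonicity. We construct an obstruction in the plane. For $n\ge3$ we insert it into any regular mapping, near any point, by a uniformly small change. The resulting problem is equivalent neither to a monotone Ky Fan inequality nor to a continuous skew-symmetric quasiconvex one (Theorem 4.2). It follows that the conjecture of [11] fails, for every number of goods $n\ge3$, on an open dense set of regular demand functions (Theorem 4.5). Density refers to locally uniform convergence. It cannot hold for uniform $C^1$ perturbations, since strong monotonicity is stable under those.

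The paper has four more sections. Section 2 collects definitions and lemmas. Section 3 treats three points and the regularization path. Section 4 contains the four-point construction and its consequences. Section 5 gives a cubic example that can be checked by hand.

## 2 Preliminaries

For $x\in C$ we write

$$\partial_2f(x,x)=\{w\in\mathbb R^n: f(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in C\}.$$

The closed ball of radius $R$ about the origin is $B_R$.

**Definition 2.1** A bifunction $f$ is

(i) *monotone* if $f(x,y)+f(y,x)\le0$, and *skew-symmetric* if equality always holds;

(ii) *pseudomonotone* if $f(x,y)\ge0\Rightarrow f(y,x)\le0$, or equivalently $f(x,y)>0\Rightarrow f(y,x)<0$.

A mapping $G$ is monotone or pseudomonotone if $\langle G(x),y-x\rangle$ is. It is

(iii) *$\beta$-strongly monotone* if $\langle G(x)-G(y),x-y\rangle\ge\beta\|x-y\|^2$, where $\beta>0$;

(iv) *strictly pseudomonotone* if $\min\{\langle G(x),y-x\rangle,\langle G(y),x-y\rangle\}<0$ whenever $x\ne y$;

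(v) *regular* on an open convex set $\Omega$ if it is $C^1$ and, for $x\in\Omega$ and $v\neq0$,

$$\langle G(x),v\rangle=0\ \Rightarrow\ \langle DG(x)v,v\rangle>0.$$

Regularity is preserved under multiplication by a positive $C^1$ function.

**Lemma 2.2** (See [10, 11]) *A regular mapping is strictly pseudomonotone.*

*Proof* For $v\ne0$, the function $\varphi(t)=\langle G(x+tv),v\rangle$ has positive derivative at each of its zeros. Hence $\varphi(0)\ge0$ implies $\varphi(t)>0$ for $t>0$. □

In particular, regular mappings satisfy both the pseudomonotonicity and the paramonotonicity assumed in [3].

Consider a finite family of pairs $(x_i,w_i)$ and put

$$a_{ij}=\langle w_i,x_j-x_i\rangle .$$

We call the family *scalable* if there are $\lambda_i>0$ such that $\{(x_i,\lambda_iw_i)\}$ is a monotone set, that is,

$$\lambda_ia_{ij}+\lambda_ja_{ji}\le0\quad\forall i,j. \tag{2.1}$$

The next lemma is the usual cycle criterion for such systems.

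**Lemma 2.3** *Suppose that $a_{ij}>0$ implies $a_{ji}<0$. Draw an arrow $i\to j$ of weight $r_{ij}=a_{ij}/|a_{ji}|$ whenever $a_{ij}>0$. The family is scalable if and only if the product of the weights along every directed cycle is at most $1$.*

*Proof* System (2.1) says that $\lambda_j\ge r_{ij}\lambda_i$ for every arrow. Multiplying along a cycle gives necessity. For sufficiency, let $\lambda_j$ be the largest product of weights along a directed walk ending at $j$, the empty walk having product $1$. □

**Definition 2.4** Points $x_1,\dots,x_4$, with indices taken modulo $4$, form a *crossed quadruple* of $G$ if the numbers $a_{ij}=\langle G(x_i),x_j-x_i\rangle$ satisfy

$$a_{i,i+1}>0>a_{i+1,i}\quad\forall i,\qquad a_{12}a_{34}>a_{14}a_{32},\qquad a_{23}a_{41}>a_{21}a_{43}. \tag{2.2}$$

These conditions survive small changes and positive scalings of the vectors $G(x_i)$.

**Lemma 2.5** (See [5]) *Let $C_0\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Phi:[0,T]\times C_0\to C_0$ be continuous. Then $\{(r,x):\Phi(r,x)=x\}$ has a connected subset that meets both $\{0\}\times C_0$ and $\{T\}\times C_0$.*

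## 3 Three-Point Results

**Theorem 3.1** *Let $f$ satisfy $(A_1)$ and $(A_2)$. Every family of at most three pairs $(x_i,w_i)$ with $x_i\in C$ and $w_i\in\partial_2f(x_i,x_i)$ is scalable.*

*Proof* If $a_{ij}>0$, then $f(x_i,x_j)>0$, so $a_{ji}\le f(x_j,x_i)<0$. By Lemma 2.3 it suffices to exclude a cycle $1\to2\to3\to1$ with weight product greater than $1$.

Suppose that there is one, and take indices modulo $3$. The numbers $\theta_i=|a_{i,i-1}|/a_{i,i+1}$ have product less than $1$. The ratios $\mu_2/\mu_3$, $\mu_3/\mu_1$, $\mu_1/\mu_2$ can be any positive numbers with product $1$. So there are $\mu_i>0$ with sum $1$ and $\mu_{i+1}/\mu_{i-1}>\theta_i$ for all $i$. For $z=\sum\mu_ix_i$ we get

$$f(x_i,z)\ge\mu_{i+1}a_{i,i+1}+\mu_{i-1}a_{i,i-1}>0 .$$

Hence $f(z,x_i)<0$ for all $i$, and convexity gives $f(z,z)<0$, a contradiction. □

The last step is the familiar argument for proper quasimonotonicity (see [6]).

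Now assume $(A_1)$–$(A_5)$. It is standard that $\mathrm{Sol}(f,C)$ is closed and convex. Thus $VIKF(F,f,C)$ has a unique solution $x^*$, and $VI(F,C)$ has a unique solution $x^0$. For $r\ge0$ put

$$S_r=\{x\in C: rf(x,y)+\langle F(x),y-x\rangle\ge0\ \ \forall y\in C\},\qquad \Gamma=\{x^*\}\cup\bigcup_{r\ge0}S_r .$$

Here $S_0=\{x^0\}$, while the other sets $S_r$ need not be singletons.

**Theorem 3.2** *Under $(A_1)$–$(A_5)$, the relation*

$$x\le_F y\iff\langle F(x),y-x\rangle\ge0$$

*is a total order on $\Gamma$, with least element $x^0$ and greatest element $x^*$. If $x^0=x^*$, then $\Gamma$ is a point. Otherwise $\Gamma$ is homeomorphic to $[0,1]$, with endpoints $x^0$ and $x^*$.*

The proof consists of three claims.

**Claim 1** *$\Gamma$ is compact, and $x\le_F x^*$ for all $x\in\Gamma$. If $x^k\in S_{r_k}$ and $r_k\to\infty$, then $x^k\to x^*$.*

*Proof* Let $x\in S_r$. By $(A_2)$ we have $f(x,x^*)\le0$, so the test point $y=x^*$ gives $x\le_Fx^*$. Strong monotonicity then yields

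$$\beta\|x-x^*\|^2\le\langle F(x^*),x^*-x\rangle . \tag{3.1}$$

Thus $\Gamma$ is bounded. Suppose that $x^k\in S_{r_k}$, $x^k\to\bar x$ and $r_k\to r\in[0,\infty]$. If $r<\infty$, then $\bar x\in S_r$. If $r=\infty$, then $\bar x\in\mathrm{Sol}(f,C)$, and (3.1) forces $\bar x=x^*$. □

**Claim 2** *The relation $\le_F$ is a total order on $\Gamma$.*

*Proof* The relation is reflexive, and it is antisymmetric by strong monotonicity. Also $x^0\le_Fx\le_Fx^*$ for every $x\in\Gamma$. It remains to consider two or three distinct points $x_i\in S_{r_i}$ with $r_i>0$.

Put $b_{ij}=\langle F(x_i),x_j-x_i\rangle$. Since $-F(x_i)/r_i\in\partial_2f(x_i,x_i)$, Theorem 3.1 gives $\lambda_i>0$ with

$$\lambda_ib_{ij}+\lambda_jb_{ji}\ge0 .$$

Hence any two of the points are comparable. If $i\neq j$ and $b_{ij}\ge0$, then $b_{ij}+b_{ji}<0$ gives

$$\lambda_ib_{ij}\ge-\lambda_jb_{ji}>\lambda_jb_{ij},$$

so $\lambda_i>\lambda_j$. Three distinct points therefore cannot form a cycle, which proves transitivity. □

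**Claim 3** *$\Gamma$ is connected, and every point other than $x^0$ and $x^*$ disconnects it.*

*Proof* Let $C_0$ be the intersection of $C$ with the closed ball of radius $1+\|F(x^*)\|/\beta$ about $x^*$. The mapping

$$\Phi(r,x)=\operatorname*{argmin}_{y\in C_0}\{rf(x,y)+\langle F(x),y-x\rangle+\|y-x\|^2\}$$

is single-valued and continuous. If $\Phi(r,x)=x$, convexity shows that the inequality defining $S_r$ holds for all $y\in C_0$. Then (3.1) holds, so $x$ lies inside the ball, and convexity gives $x\in S_r$.

By Lemma 2.5, for each $k$ some connected subset of $\Gamma$ contains $x^0$ and a point of $S_k$. The closure $\Gamma'$ of the union of these subsets is connected. By Claim 1 it lies in $\Gamma$ and contains $x^0$ and $x^*$.

For $z\in\Gamma$, the closed sets $\{x\in\Gamma:x\le_Fz\}$ and $\{x\in\Gamma:z\le_Fx\}$ cover $\Gamma$ and meet only at $z$. If $z\notin\Gamma'$, they would disconnect $\Gamma'$. So $\Gamma=\Gamma'$. The same two sets disconnect $\Gamma\setminus\{z\}$ when $z\ne x^0,x^*$. □

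A compact connected metric space with more than one point and at most two non-cut points is an arc (see [15, Chapter VI]). This proves Theorem 3.2.

In the plane, larger families can fail to be scalable only if $G$ has a zero. This is the analogue of the classical fact that the weak axiom implies the strong axiom for two goods.

**Proposition 3.3** *Let $G$ be continuous, pseudomonotone and nowhere zero on a convex subset of $\mathbb R^2$. Then every finite family $(x_i,G(x_i))$ is scalable.*

*Proof* By Lemma 2.3 it suffices to exclude directed cycles. If $i\to j$, pseudomonotonicity gives $\langle G(x),x_j-x_i\rangle>0$ for all $x\in[x_i,x_j]$. In particular, overlapping arrows have the same orientation.

Subdivide a directed cycle at its vertices and crossings, and extract a simple closed oriented polygon. On each closed side, $G$ makes an acute angle with the direction of that side. So the winding number of $G$ along the polygon equals the turning number of the polygon, which is $\pm1$. Then $G$ vanishes inside, a contradiction. □

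## 4 Four-Point Results

**Theorem 4.1**

(a) *There is a regular $C^\infty$ mapping on $\mathbb R^2$ with a crossed quadruple.*

(b) *Let $n\ge3$, let $G_0$ be regular on an open convex set $\Omega\subset\mathbb R^n$, let $U\subset\Omega$ be nonempty and open, and let $\varepsilon>0$. There is a regular mapping $G$ on $\Omega$, as smooth as $G_0$, such that $G=G_0$ outside a compact subset of $U$, $\sup\|G-G_0\|<\varepsilon$, and $G$ has a crossed quadruple in $U$.*

The idea is to add a large rotation $KJ$ to a mapping $E$. The sum is regular as soon as $E$ is strongly monotone along lines through the centre of rotation. Scalability also tests $E$ along the sides of a quadrilateral around the centre, and there we make it fail. To localize the construction we use three standard devices: logarithmic cutoffs, the compactness argument of Finsler's lemma, and the parabolic dilations of contact geometry.

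Fix $m\ge2$, an $m\times m$ matrix $A$ and $c>0$ with

$$\langle Av,v\rangle\ge4c\|v\|^2\quad\forall v\in\mathbb R^m.$$

We regard $\mathbb R^2$ as the plane of the first two coordinates of $\mathbb R^m$. Put $J\xi=(-\xi_2,\xi_1,0,\dots,0)$ and

$$z_1=(1,0),\qquad z_2=(2,1),\qquad z_3=(-1,0),\qquad z_4=(2,-1).$$

Then $\langle Jz_i,z_{i+1}\rangle=1$ for all $i$. For $E:\mathbb R^m\to\mathbb R^m$ define

$$\Delta(E)=\sum_{i=1}^4\langle E(z_i),z_{i+1}+z_{i-1}-2z_i\rangle .$$

Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. An *$(R,\delta)$-cutoff* is a function $\chi\in C_c^\infty(\mathbb R^m,[0,1])$ with

$$\chi=1\text{ on }B_R,\qquad \|\xi\|\,\|\nabla\chi(\xi)\|\le\delta\quad\forall\xi .$$

One exists for all $R,\delta>0$: take $1-\vartheta(\delta'\log(\|\xi\|/R))$ with $\delta'>0$ small.

We divide the proof into five claims. Throughout, $v$ is a unit vector in $\mathbb R^m$.

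**Claim 1** *There is $Q\in C_c^\infty(\mathbb R^m,\mathbb R^m)$ such that $E(\xi)=A\xi+Q(\xi)$ has $\Delta(E)>0$, and*

$$\langle J\xi,v\rangle=0\ \Rightarrow\ \langle DQ(\xi)v,v\rangle\ge-c. \tag{4.1}$$

*Proof* Let $\Pi$ be the orthogonal projection onto $\mathbb R^2$, and set

$$\rho(\xi)=\vartheta(\xi_1-2\xi_2)\,\vartheta(\xi_1+2\xi_2),\qquad P(\xi)=\rho(\xi)\Pi\xi .$$

We have $\rho(z_1)=1$ and $\rho(z_2)=\rho(z_3)=\rho(z_4)=0$, so $\Delta(P)=2$. Also $\|P(\xi)\|\le\|\xi\|$ and $\langle\nabla\rho(\xi),\Pi\xi\rangle\ge0$.

If $\langle J\xi,v\rangle=0$, then either $\Pi\xi=0$ or $\Pi v$ is a multiple of $\Pi\xi$. In both cases

$$\langle DP(\xi)v,v\rangle=\rho(\xi)\|\Pi v\|^2+\langle\nabla\rho(\xi),\Pi v\rangle\langle\Pi\xi,\Pi v\rangle\ge0 .$$

Choose $M>0$ with $\Delta(A)+2M>0$, and a $(3,c/M)$-cutoff $\chi_1$. Then $Q=M\chi_1P$ has the required properties. □

**Claim 2** *For all large $K$, the mapping $KJ+E$ has a crossed quadruple in $B_3$. If $m=2$, it is also regular on $\mathbb R^2$ for all large $K$.*

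*Proof* Put $e_{ij}=\langle E(z_i),z_j-z_i\rangle$ and

$$\Delta_1=e_{12}+e_{14}+e_{32}+e_{34},\qquad\Delta_2=e_{21}+e_{23}+e_{41}+e_{43}.$$

Then $\Delta_1+\Delta_2=\Delta(E)$. Let $\sigma=(\Delta_1-\Delta_2)/8$ and move $z_3$ to $(-1,\sigma/K)$. For the new quadruple, up to errors $O(1/K)$,

$$\begin{aligned}
a_{12}&=K+e_{12},&a_{21}&=-K+e_{21},\\
a_{23}&=K+2\sigma+e_{23},&a_{32}&=-K-2\sigma+e_{32},\\
a_{34}&=K-2\sigma+e_{34},&a_{43}&=-K+2\sigma+e_{43},\\
a_{41}&=K+e_{41},&a_{14}&=-K+e_{14}.
\end{aligned}$$

Consequently

$$\begin{aligned}
a_{12}a_{34}-a_{14}a_{32}&=K(\Delta_1-4\sigma)+O(1),\\
a_{23}a_{41}-a_{21}a_{43}&=K(\Delta_2+4\sigma)+O(1).
\end{aligned}$$

Both coefficients of $K$ equal $\Delta(E)/2>0$. So (2.2) holds for large $K$.

By (4.1) and compactness, there is $\delta>0$ such that $|\langle J\xi,v\rangle|\le\delta$ implies $\langle DQ(\xi)v,v\rangle\ge-2c$. Suppose that $\xi\in\operatorname{supp}Q$ and $v\perp KJ\xi+E(\xi)$. Then

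$$|\langle J\xi,v\rangle|\le K^{-1}\max_{\operatorname{supp}Q}\|E\|\le\delta$$

for large $K$. As $\langle Jv,v\rangle=0$, we obtain $\langle(KJ+DE(\xi))v,v\rangle\ge2c$. Outside $\operatorname{supp}Q$ this quantity is at least $4c$. □

Taking $m=2$ and $A=I$ proves part (a).

For part (b), let $m=n-1$ and write points of $\mathbb R^n$ as $(\xi,h)$. The vectors orthogonal to $(g(\xi,h),1)$ are the multiples of the vectors $(v,-\langle g,v\rangle)$. So $(g,1)$ is regular exactly when

$$\mathcal A_g(\xi,h;v):=\langle D_\xi g\,v,v\rangle-\langle\partial_hg,v\rangle\langle g,v\rangle>0. \tag{4.2}$$

**Claim 3** *There is a smooth $W:\mathbb R^m\times\mathbb R\to\mathbb R^m$ such that $W(\xi,t)-A\xi$ has compact support, $W(\cdot,0)=E$, and everywhere*

$$\mathcal L:=\langle D_\xi W\,v,v\rangle-\langle\partial_tW,v\rangle\langle J\xi,v\rangle\ge c. \tag{4.3}$$

*Proof* Take $s\in C_c^\infty((-1,1),[0,1])$ with $s(0)=1$, and put

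$$N(\xi,t,v)=s(t)\langle DQ(\xi)v,v\rangle-s'(t)\langle Q(\xi),v\rangle\langle J\xi,v\rangle .$$

This continuous function vanishes unless $(\xi,t)$ lies in the compact set $Z=\operatorname{supp}Q\times[-1,1]$. By (4.1), $\langle J\xi,v\rangle$ does not vanish on the compact set where $N\le-2c$. Hence there is $\Lambda>0$ with

$$N+\Lambda\langle J\xi,v\rangle^2\ge-2c. \tag{4.4}$$

Choose $R_1\ge3$ with $\operatorname{supp}Q\subset B_{R_1}$. Let $\chi_2$ be an $(R_1,c/(2\Lambda))$-cutoff, and choose $R$ with $\operatorname{supp}\chi_2\subset B_R$. Then choose $\phi\in C_c^\infty(\mathbb R)$ with

$$\phi(t)=-\Lambda t\ \text{ on }[-1,1],\qquad|\phi|\le2\Lambda,\qquad\phi'\le c/R^2 .$$

Such a function rises slowly from $0$, falls across $[-1,1]$, and rises slowly back to $0$. Define

$$W(\xi,t)=A\xi+s(t)Q(\xi)+\phi(t)\chi_2(\xi)J\xi .$$

Direct differentiation gives

$$\mathcal L=\langle Av,v\rangle+\phi\,\langle\nabla\chi_2,v\rangle\langle J\xi,v\rangle+\big[N-\phi'\chi_2\langle J\xi,v\rangle^2\big].$$

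The first two terms sum to at least $3c$. On $Z$ we have $\phi'\chi_2=-\Lambda$, so the bracket is at least $-2c$ by (4.4). Off $Z$ we have $N=0$, and the bracket is at least $-c$. □

**Claim 4** *There is a smooth $g:\mathbb R^m\times\mathbb R\to\mathbb R^m$ such that $g(\xi,h)-A\xi$ has compact support, $\mathcal A_g\ge c/2$ everywhere, and $g(\cdot,0)$ has a crossed quadruple.*

*Proof* Let $W-A\xi$ be supported in $B_R\times[-T,T]$, where $R\ge3$. Fix $K$ so large that Claim 2 applies and

$$K^{-1}\max\big(\|\partial_tW\|\,\|W\|\big)\le c/2 .$$

Let $\chi_3$ be an $(R,c/K)$-cutoff, with support in $B_{R_3}$. Choose $\psi\in C_c^\infty(\mathbb R,[0,1])$ equal to $1$ on $[-KT,KT]$ and such that

$$K(\|A\|+K)R_3^2\,|\psi'|\le c .$$

Define

$$g(\xi,h)=W(\xi,h/K)+K\psi(h)\chi_3(\xi)J\xi .$$

On $B_R\times[-KT,KT]$ the two cutoffs equal $1$ and their derivatives vanish. There

$$\mathcal A_g=\mathcal L-K^{-1}\langle\partial_tW,v\rangle\langle W,v\rangle\ge c/2 .$$

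Outside this set, $g=A\xi+K\psi\chi_3J\xi$, and

$$\mathcal A_g=\langle Av,v\rangle+K\psi\langle\nabla\chi_3,v\rangle\langle J\xi,v\rangle-K\psi'\chi_3\langle J\xi,v\rangle\langle g,v\rangle\ge2c .$$

Finally, $g(\cdot,0)=KJ+E$ on $B_3$. □

**Claim 5** *Part (b) of the theorem holds.*

*Proof* By Lemma 2.2, $G_0$ has at most one zero. Choose a point of $U$ where $G_0\ne0$. Take orthonormal coordinates centred there, in which $G_0(0)$ is a positive multiple of the last basis vector. Near the origin,

$$G_0=\nu\cdot(g_0,1),\qquad\nu>0,\qquad g_0(0,0)=0 .$$

By (4.2), the matrix $A=D_\xi g_0(0,0)$ is positive definite. Since $m=n-1\ge2$, Claim 4 applies to it. Put $\zeta=g-A\xi$ and, for small $\eta>0$,

$$\zeta_\eta(\xi,h)=\eta\,\zeta(\xi/\eta,h/\eta^2),\qquad G=G_0+\nu\cdot(\zeta_\eta,0).$$

The perturbation has size $O(\eta)$, and its support shrinks to the origin.

Consider the dilated mapping

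$$g_\eta(\xi,h)=\eta^{-1}(g_0+\zeta_\eta)(\eta\xi,\eta^2h)=\eta^{-1}g_0(\eta\xi,\eta^2h)+\zeta(\xi,h).$$

Because $g_0$ is $C^1$, we have $g_\eta\to g$ in $C^1$ on compact sets as $\eta\to0$. By the chain rule,

$$\mathcal A_{g_0+\zeta_\eta}(\eta\xi,\eta^2h;v)=\mathcal A_{g_\eta}(\xi,h;v).$$

For small $\eta$, the right side is positive on $\operatorname{supp}\zeta$. So $G$ satisfies the regularity condition on the support of the perturbation. Elsewhere $G$ coincides locally with $G_0$.

If $\xi^1,\dots,\xi^4$ is a crossed quadruple of $g(\cdot,0)$, it is also one of $g_\eta(\cdot,0)$ for small $\eta$. For $x_i=(\eta\xi^i,0)$ we have

$$\langle G(x_i),x_j-x_i\rangle=\nu(x_i)\,\eta^2\,\langle g_\eta(\xi^i,0),\xi^j-\xi^i\rangle .$$

Hence $x_1,\dots,x_4$ is a crossed quadruple of $G$ in $U$. □

We now show what a crossed quadruple excludes. Call a bifunction $\tilde f$ *equivalent to $G$ on $U$* if $KF(\tilde f,S)$ and $VI(G,S)$ have the same solutions for every closed segment $S\subset U$.

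**Theorem 4.2** *Let $G$ be pseudomonotone on an open convex set $U$, with a crossed quadruple $x_1,\dots,x_4$ in $U$.*

(i) *The family $(x_i,G(x_i))$ is not scalable.*

(ii) *No monotone bifunction satisfying $(A_1)$ is equivalent to $G$ on $U$.*

(iii) *No continuous skew-symmetric bifunction that is quasiconvex in its second variable is equivalent to $G$ on $U$.*

*Proof* (i) Multiply the last two inequalities of (2.2) and apply Lemma 2.3.

For the other parts, choose $r$ strictly between $|a_{32}|/a_{34}$ and $a_{12}/|a_{14}|$. Choose $r'$ strictly between $|a_{43}|/a_{41}$ and $a_{23}/|a_{21}|$. Put

$$\bar y=\frac{x_2+rx_4}{1+r},\qquad\bar x=\frac{x_3+r'x_1}{1+r'} .$$

By (2.2),

$$\langle G(x_i),\bar y-x_i\rangle>0\ \ (i=1,3),\qquad\langle G(x_j),\bar x-x_j\rangle>0\ \ (j=2,4). \tag{4.5}$$

In both cases we first show that an equivalent $\tilde f$ would satisfy

$$\langle G(x),y-x\rangle>0\ \Rightarrow\ \tilde f(x,y)>0 . \tag{4.6}$$

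(ii) By equivalence, $\tilde f(x,\cdot)\ge0$ on the open set $\{y\in U:\langle G(x),y-x\rangle>0\}$. A zero in this set would be a local, hence global, minimum. Then $x$ would be a solution on every segment through $x$, which is impossible as $G(x)\ne0$. So (4.6) holds.

Write $\bar x=\sum_{i=1,3}\mu_ix_i$ and $\bar y=\sum_{j=2,4}\mu_jx_j$. Monotonicity, convexity and (4.5) give the contradiction

$$0\ge\sum_{i,j}\mu_i\mu_j\big[\tilde f(x_i,x_j)+\tilde f(x_j,x_i)\big]\ge\sum_i\mu_i\tilde f(x_i,\bar y)+\sum_j\mu_j\tilde f(x_j,\bar x)>0 .$$

(iii) Let $\langle G(x),y-x\rangle>0$ and $y_t=x+t(y-x)$. For small $\delta>0$, the point $x$ is not a solution on $[y_{-\delta},x]$. So $\tilde f(x,y_s)<0$ for some $s<0$. By continuity, $\tilde f(y_t,y_s)<0$ for some $t\in(0,1)$.

By pseudomonotonicity, $y_t$ is not a solution on $[x,y_t]$. So $\tilde f(y_t,y_{s'})<0$ for some $s'\in[0,t)$. Quasiconvexity gives $\tilde f(y_t,x)<0$, that is, $\tilde f(x,y_t)>0=\tilde f(x,x)$. Using quasiconvexity again, we obtain (4.6).

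Now (4.5) shows that $\tilde f(\bar y,\cdot)$ is negative at $x_1$ and $x_3$, hence at $\bar x$. In the same way $\tilde f(\bar x,\bar y)<0$. This contradicts skew-symmetry. □

**Corollary 4.3** *Let $n\ge3$, and let $\mathcal P$ be the closure of the regular mappings on $\Omega$ under locally uniform convergence. A dense $G_\delta$ subset of $\mathcal P$ consists of strictly pseudomonotone mappings for which the conclusions of Theorem 4.2 hold on every open ball in $\Omega$.*

*Proof* The space $\mathcal P$ is completely metrizable. For each ball of a countable base, having a crossed quadruple in that ball is an open condition, and it is dense by Theorem 4.1. For each compact set of pairs $(x,y)$ with $x\ne y$, the inequality in Definition 2.1(iv) is an open condition, and it is dense by Lemma 2.2. Countably many such sets cover all pairs of distinct points. Apply Baire's theorem. □

The obstruction also appears among the iterates of the lower-level step in Section 1.

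**Corollary 4.4** *There are a regular mapping $G$ on $\mathbb R^2$, a starting point and $\bar\alpha>0$ with the following property. If $0<\alpha_k\le\bar\alpha$ and $\sum\alpha_k=\infty$, then the sequence*

$$x^{k+1}=x^k-\alpha_kG(x^k)$$

*cannot be written as $x^{k+1}=x^k-\alpha_k'w^k$ with $\alpha'_k>0$ and $\{(x^k,w^k)\}$ a monotone set.*

*Proof* Take $G=KJ+E$ from Claim 2, with $m=2$ and $A=I$. For points $z_i'$ near $z_i$, the weight product of the cycle $1\to2\to3\to4\to1$ is

$$1+\frac1K\sum_i\frac{\langle E(z_i')-E(z'_{i+1}),z'_{i+1}-z'_i\rangle}{\langle Jz_i',z'_{i+1}\rangle}+O(K^{-2}),$$

with a locally uniform remainder. At $z'_i=z_i$ the sum is $\Delta(E)>0$. So there is $\delta>0$ such that, for all large $K$, no quadruple with $\|z_i'-z_i\|\le\delta$ is scalable.

Here $E(\xi)=(1+M\chi_1\rho)\xi$. Along $\dot\xi=-G(\xi)$, the polar angle decreases at rate $K$, while $\log\|\xi\|$ decreases at a rate in $[1,1+M]$. The trajectory from $(3,0)$ therefore passes within $O(1/K)$ of each $z_i$. Fix $K$ large enough that these distances are below $\delta/2$. Euler polygons converge uniformly on bounded time intervals. So for small $\bar\alpha$, some iterate lies within $\delta$ of each $z_i$. Since $w^k$ would be a positive multiple of $G(x^k)$, the assertion follows. □

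Finally we turn to the conjecture of [11]. With income normalized to $1$, a *demand function* is a mapping $d:\mathbb R^n_{++}\to\mathbb R^n_{++}$ with $\langle p,d(p)\rangle=1$. Call it regular if $-d$ is regular. This is the negative definiteness condition on the Slutsky matrix used in [11]. Since

$$\langle-d(q),p-q\rangle=1-\langle p,d(q)\rangle,$$

Lemma 2.2 shows that a regular demand function is injective and satisfies the weak axiom:

$$p\ne q,\quad\langle p,d(q)\rangle\le1\ \Rightarrow\ \langle q,d(p)\rangle>1 .$$

Let $\succeq$ be a complete relation on $\mathbb R^n_+$, not necessarily transitive, with strict part $\succ$. It *generates* $d$ if, for every $p$, the bundle $d(p)$ is the unique $x$ in the budget set $\{z\in\mathbb R_+^n:\langle p,z\rangle\le1\}$ with $x\succeq z$ for all $z$ in that set. We cover two notions of convexity. The first is the strong convexity used by Shafer [18]. The second includes every preference represented by a continuous skew-symmetric function that is quasiconcave in its first variable.

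- $(B_1)$ If $x\succeq z$, $y\succeq z$, $x\ne y$ and $0<t<1$, then $tx+(1-t)y\succ z$.
- $(B_2)$ The relation has closed graph, and the sets $\{z:z\succeq x\}$ and $\{z:z\succ x\}$ are convex for every $x$.

**Theorem 4.5** *Let $n\ge3$, let $d_0$ be a regular demand function, let $U\subset\mathbb R^n_{++}$ be an open ball, and let $\varepsilon>0$. There is a regular demand function $d$, as smooth as $d_0$, with $d=d_0$ outside $U$ and $\sup\|d-d_0\|<\varepsilon$, that is generated by no complete relation satisfying $(B_1)$ or $(B_2)$. No regular demand function sufficiently close to $d$, in the sense of locally uniform convergence, is generated by such a relation.*

For example, $d$ can be $C^\infty$ and agree with the Cobb–Douglas demand $d_0(p)_i=1/(np_i)$ outside an arbitrarily small ball.

*Proof* Apply Theorem 4.1 to $G_0=-d_0$, with a perturbation so small that $G$ has negative coordinates. Then $d(p)=G(p)/\langle p,G(p)\rangle$ is a regular demand function, as close to $d_0$ as we wish, and $-d$ has a crossed quadruple $p_1,\dots,p_4$. The rest of the proof uses only regularity and this quadruple, so it also proves the last assertion.

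Put $d_i=d(p_i)$, so that $a_{ij}=1-\langle p_j,d_i\rangle$. By (2.2) we can choose

$$\frac{|a_{14}|}{a_{34}}<r<\frac{a_{12}}{|a_{32}|},\qquad\frac{|a_{21}|}{a_{41}}<r'<\frac{a_{23}}{|a_{43}|}.$$

The bundle $\bar x=(d_1+rd_3)/(1+r)$ costs less than $1$ at $p_2$ and at $p_4$. The bundle $\bar y=(d_2+r'd_4)/(1+r')$ costs less than $1$ at $p_1$ and at $p_3$. If $\succeq$ generates $d$, then

$$d_1\succeq\bar y,\qquad d_3\succeq\bar y,\qquad d_2\succeq\bar x,\qquad d_4\succeq\bar x. \tag{4.7}$$

Under $(B_1)$ this gives $\bar x\succ\bar y$ and $\bar y\succ\bar x$, a contradiction. Under $(B_2)$ the same contradiction follows once the relations in (4.7) are shown to be strict. We do this in three steps. Write $V(x)=\{z:z\succ x\}$ and let $x=d(p)$.

*Step 1: if $\langle p,u\rangle>0$, then $x+tu\in V(x)$ for some $t>0$.* The function $\langle p,\cdot\rangle$ is positive on the convex cone $\bigcup_{t>0}t(V(x)-x)$. Suppose that $u$ is not in this cone. Then there is $q$, not parallel to $p$, with $\langle q,\cdot\rangle\ge0$ on the cone. This follows by separation, and it is trivial if the cone is empty. For small $\delta>0$, the budget set at the price $(p+\delta q)/\langle p+\delta q,x\rangle$ contains $x$ and misses $V(x)$. So $x$ is demanded at a second price, contrary to injectivity.

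*Step 2: $x\in\operatorname{cl}V(x)$.* Take $u\perp p$ with $u\ne0$. By Step 1, $V(x)$ contains points $x+t_\pm(\pm u+\delta p)$. Both $u$ and $-u$ have a negative coordinate, so $t_\pm$ stay bounded as $\delta\downarrow0$. The segment joining the two points contains

$$x+\frac{2t_+t_-}{t_++t_-}\,\delta p,$$

which tends to $x$.

*Step 3: if $y\in\mathbb R^n_+$ and $\langle p,y\rangle<1$, then $x\succ y$.* By Step 1, $z=x+t(x-y)\succ x$ for some $t>0$. As $\succ$ has relatively open graph, we may decrease $t$ slightly and assume $z\in\mathbb R^n_{++}$. Take $y'\in(x,y)$ close to $x$. Then $z\in\operatorname{int}V(y')$.

The range of $d$ is open by invariance of domain, so Step 2 gives $y'\in\operatorname{cl}V(y')$. Since $x\in(y',z)$, convexity yields $x\succ y'$. If $y\succeq x$, then $x\succeq x$ and convexity would give $y'\succeq x$. Hence $x\succ y$. □

## 5 Numerical Illustration

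The rotation argument also gives a polynomial example with integer data.

**Example 5.1** On the cylinder $C=\{(u,v,h):u^2+v^2\le1,\ |h|\le1\}$, with $r^2=u^2+v^2$, let

$$G(u,v,h)=\big((6r^2+1)u-200v,\ \ (6r^2+1)v+200u,\ \ 2h-6(u^2-v^2)\big).$$

We check regularity. At a point with polar angle $\theta$, let a vector $e\neq0$ have radial, angular and vertical components $p,q,s$. Put $\ell=p\cos2\theta-q\sin2\theta$ and $s'=s-3r\ell$. Since $\ell^2\le p^2+q^2$,

$$\begin{aligned}
\langle DG\,e,e\rangle&=(18r^2+1)p^2+(6r^2+1)q^2+2s^2-12r\ell s\\
&\ge p^2+(1-12r^2)q^2+2s'^2 .
\end{aligned}$$

This is positive for $r\le1/4$.

For $1/4\le r\le1$, the equation $\langle G,e\rangle=0$ gives

$$200|q|\le7|p|+(2/r+6r)|s|\le7|p|+10\big(|s'|+3|p|+3|q|\big).$$

Hence $170|q|\le37|p|+10|s'|\le38\sqrt{p^2+2s'^2}$. In particular $p^2+2s'^2>0$, and

$$\langle DG\,e,e\rangle\ge\Big(1-\frac{11}{16}\Big)(p^2+2s'^2)>0 .$$

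By compactness, $G$ is regular on an open convex neighbourhood of $C$.

**Table 1** A crossed quadruple of $G$

| $i$ | $x_i$ | $G(x_i)$ | $a_{i,i+1}$ | $a_{i,i-1}$ |
|---|---|---|---|---|
| 1 | $(1,0,1)$ | $(7,200,-4)$ | $201$ | $-199$ |
| 2 | $(0,1,-1)$ | $(-200,7,4)$ | $201$ | $-199$ |
| 3 | $(-1,0,1)$ | $(-7,-200,-4)$ | $201$ | $-199$ |
| 4 | $(0,-1,-1)$ | $(200,-7,4)$ | $201$ | $-199$ |

Table 1 shows both obstructions directly.

(a) A monotone scaling would require $\lambda_{i+1}\ge\frac{201}{199}\lambda_i$ all around the cycle, which is impossible.

(b) For the midpoints $\bar x=(0,0,1)$ and $\bar y=(0,0,-1)$, the four inner products in (4.5) all equal $1$.

Thus $VI(G,C)$ is a test problem for pseudomonotone methods, such as those of [3, 14, 17], that is not a positive rescaling of any monotone problem.
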